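\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^{\top}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Data-driven covariate adjustment beyond ultra-sparsity in randomized trials with blinded selection and small treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a randomized trial with $n$ participants, standardization after selecting $k$ of $p$ covariates gives valid inference without sample splitting, even under misspecification, if $d=k\log(p\vee n)$ is $o(\sqrt n)$. Van Lancker, D\'iaz and Vansteelandt proved this for canonical generalized linear models and conjectured that such ultra-sparsity is not necessary.

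We weaken the condition for the same estimator and the same standard error. We assume a bounded outcome, bounded fitted means, bounded and well-conditioned sub-Gaussian covariates, and the usual convergence rate for the coefficients. In a 1:1 trial where one covariate set is selected blind to treatment, it suffices that $d=o(n)$ and $\delta d=o(\sqrt n)$, where $\delta$ is of the order of the Hellinger distance between the arms. Under the strong null and under alternatives with $\delta=O(n^{-1/2})$, the model size may thus be nearly linear in $n$. Unblinded selection is covered at a cost that depends on how many models it can return, with ultra-sparsity as the worst case. Examples show that the condition on $\delta d$ cannot be weakened, and that ultra-sparsity cannot be relaxed for unrestricted selection even when treatment has no effect.
\end{abstract}

\section{Introduction}

Adjusting for prognostic baseline covariates makes a randomized trial more precise, but the best covariates are rarely known when the analysis plan is written. A simple solution is to select them from the trial data, fit a canonical generalized linear model (GLM) in each arm, and average the predictions over all participants \citep{tsiatis}. Theorem 3.1 of \citet{vdv} shows that this estimator is asymptotically normal and that its plug-in standard error is consistent, whether or not the working models are correct.

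That theorem assumes ultra-sparsity: the model must have $o\{\sqrt n/\log(p\vee n)\}$ terms. Consistent prediction is possible with $o\{n/\log(p\vee n)\}$ terms, so a wide range is left open, and \citet{vdv} conjectured that their condition is not necessary. Cross-fitting covers this range, but it changes the estimator, produces several selected models and makes the result depend on a random split. \citet{alene} recently noted that they knew of no formal study of G-computation after variable selection when the usual sparsity assumptions fail.

The obstacle is a bias that can be of order $k\log(p\vee n)/n$ in each arm. Part of it arises because the selected set carries information on who was treated. The rest arises because each participant influences their own prediction. We show that the first part is small when selection is blinded and the two arms have similar distributions. Under equal allocation, the second part then nearly cancels between the arms, even when it is much larger than the standard error in each of them.

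\paragraph{Our Contributions.}
The results below hold under the boundedness, design and rate conditions of Appendix \ref{app:ass}. We write $d=k\log(p\vee n)$, and $\delta$ for the distance between the arms defined in Section \ref{sec:main}.
\begin{enumerate}
\item We prove asymptotic normality and validity of the plug-in standard error under conditions that are implied by ultra-sparsity and can be much weaker. For blinded selection of one covariate set in a 1:1 trial, they read $d=o(n)$ and $\delta d=o(\sqrt n)$.
\item In the same setting, for logistic models with risks bounded away from zero and one, $d=o(n)$ and $\delta^2d\to0$ suffice for \emph{every} blinded rule. The true regression need not be sparse and the fitted models need not converge.
\item We extend the first result to unequal allocation for bounded inverse links, through a centering term that needs no treatment labels. For linear models and a smooth outcome density, we extend it to constant effects of any size.
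\item We show that none of our conditions on effect size, blinding and allocation can be dropped. The conjecture is therefore true in the settings above, but false if it is read as a claim about all selection rules.
\end{enumerate}

\paragraph{Organization of the Paper.}
Section \ref{sec:back} discusses earlier work and defines the estimator. Section \ref{sec:main} contains the main theorem, Section \ref{sec:ext} the two extensions and Section \ref{sec:sharp} the counterexamples. Section \ref{sec:disc} discusses limitations. The assumptions and all proofs are in the Appendix.

\section{Background}\label{sec:back}
\subsection{Relation to Prior Literature}

Ultra-sparsity also underlies the analyses of Lasso adjustment by \citet{bloniarz} and of post-selection adjustment by \citet{coadvise}. \citet{wager} reach sparsity $o(n/\log p)$, either in correctly specified Gaussian linear models or through cross-fitting. \citet{su} reach a similar range with an auxiliary randomization that decorrelates fitting from estimation. \citet{chen} avoid splitting for learners whose predictions change by $o(n^{-1/2})$ when one observation is replaced. A GLM with $k$ terms changes that observation's own prediction by about $k/n$, so this condition does not reach beyond $k=o(\sqrt n)$.

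For a pre-specified set of $k$ covariates, the known routes past $\sqrt n$ under misspecification rely on bias correction. \citet{leiding} and \citet{lu} do this for linear models, the latter for $k=o(n)$ and beyond. For GLMs, the jackknife estimator of \citet{zhao} is proved to be asymptotically normal when $k=o(n^{2/3})$; see also \citet{linjack}. These results do not restrict the treatment effect, but they do not cover selection. Ours restricts the effect, and in return covers the uncorrected GLM estimator, after selection, up to $k\log(p\vee n)=o(n)$.

Several of our ingredients have precedents. Blinded model choice is known to preserve tests of the strong null hypothesis \citep{edwards,rosenbaum}. Section 4.2 of \citet{vdv} proves a version of this for one pooled prediction model. It does not treat confidence intervals away from that null, or refitting within arms. For linear models, the cancellation of the leading bias terms under equal allocation and a constant effect can be read off the expansions in \citet{lin} and \citet{lu}. Charging a data-driven choice by the information it uses is an idea from adaptive data analysis \citep{russozou}. Our main technical step is a Lipschitz bound for the \emph{entire} own-observation bias of a GLM, as a function of the assignment probabilities.

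\subsection{Notation and Estimand}

We observe $n$ independent copies $(X_i,Z_i,Y_i)$ of $(X,Z,Y)$. The vector $X\in\mathbb R^p$ lists the candidate terms, and its first coordinate equals one. Treatment $Z\sim\mathrm{Bernoulli}(\pi)$ is independent of $X$, and $Y$ is the outcome. The estimand is
\[
\theta=E(Y\mid Z=1)-E(Y\mid Z=0).
\]
The distribution, the dimension $p$ and a deterministic bound $k$ on the model size may depend on $n$. We write $d=k\log(p\vee n)$, and $\|\cdot\|$ for the Euclidean or operator norm.

\subsection{Covariate-Adjusted Estimation After Selection}

Let $h$ be the inverse of a canonical link. The estimator of \citet{vdv} is computed as follows.
\begin{description}
\item[Step 1a: Selection.] Choose sets $\hat S_1,\hat S_0\subseteq\{1,\dots,p\}$, each containing the intercept and having at most $k$ elements.
\item[Step 1b: Fitting.] For $z=0,1$, let $\hat\gamma_z$ be supported on $\hat S_z$ and solve $\sum_{i:Z_i=z}X_{ij}\{Y_i-h(X_i\T\hat\gamma_z)\}=0$ for all $j\in\hat S_z$.
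\item[Step 2: Prediction.] Put $\hat Y_{z,i}=h(X_i\T\hat\gamma_z)$ for every participant.
\item[Step 3: Averaging.] Put $\hat\theta=n^{-1}\sum_i(\hat Y_{1,i}-\hat Y_{0,i})$.
\end{description}
The standard error is $\hat\sigma/\sqrt n$, where $\hat\sigma^2$ is the sample variance of
\[
\frac{Z_i}{\hat\pi}(Y_i-\hat Y_{1,i})-\frac{1-Z_i}{1-\hat\pi}(Y_i-\hat Y_{0,i})+\hat Y_{1,i}-\hat Y_{0,i},\qquad \hat\pi=\frac1n\sum_iZ_i .
\]
At fixed coefficients $\gamma=(\gamma_1,\gamma_0)$ and the true $\pi$, this expression equals
\[
\psi_\gamma=\frac{Z-\pi}{\pi(1-\pi)}\{Y-f_\gamma(X)\},\qquad f_\gamma(X)=(1-\pi)h(X\T\gamma_1)+\pi h(X\T\gamma_0),
\]
which has mean $\theta$ for every $\gamma$.

\section{Data-Adaptive Estimation Beyond Ultra-Sparsity}\label{sec:main}

Three quantities govern how large the models may be.

\emph{The distance between the arms.} Let $B_i$ be participant $i$'s record at a blind review. By default $B_i=(X_i,Y_i)$. It may also contain other variables, such as adverse events, provided the pairs $(B_i,Z_i)$ are i.i.d. Define
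\[
q_i=P(Z_i=1\mid B_i),\qquad \delta^2=E(q_i-\pi)^2 .
\]
If $g_z$ is the density of $B_i$ in arm $z$ and $g=\pi g_1+(1-\pi)g_0$, then $\delta^2=\pi^2(1-\pi)^2\int(g_1-g_0)^2/g$. Because $g\le(\sqrt{g_1}+\sqrt{g_0})^2\le g/\{\pi(1-\pi)\}$,
\begin{equation}\label{eq:hell}
\pi^2(1-\pi)^2\int(\sqrt{g_1}-\sqrt{g_0})^2\le\delta^2\le\pi(1-\pi)\int(\sqrt{g_1}-\sqrt{g_0})^2 .
\end{equation}
With the default record, $\delta=0$ under the strong null hypothesis that $Z$ is independent of $(X,Y)$. For a binary outcome with conditional risk difference $\tau(X)$, the formula becomes
\begin{equation}\label{eq:binary}
\delta^2=\pi^2(1-\pi)^2E\{\tau(X)^2/\Var(Y\mid X)\}.
\end{equation}

\emph{The freedom left after unblinding.} Let $\ell\ge0$ be a deterministic number with the following property. There is a list of at most $e^\ell$ pairs of sets, computed from $B_1,\dots,B_n$ alone, that contains $(\hat S_1,\hat S_0)$ with probability tending to one. The choice within the list may use all the data, and the analyst need not know the list. A blinded rule has $\ell=0$. Every rule admits $\ell=2d$, by listing all pairs, so we always take $\ell\le2d$.

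\emph{The asymmetry of the analysis.} Put $\alpha=|2\pi-1|$ if the rule always returns $\hat S_1=\hat S_0$, and $\alpha=1$ otherwise. A common set can be obtained, for instance, as the union of two arm-specific selections.

\subsection{Inference and Theoretical Properties}

Assumptions \ref{as:data} and \ref{as:link} in Appendix \ref{app:ass} require a bounded outcome, bounded and well-conditioned sub-Gaussian covariates, and either a bounded inverse link or bounded linear predictors. Assumption \ref{as:rate} requires $\|\hat\gamma_z-\gamma_z^*\|=O_P(r)$ for some deterministic $k$-sparse vectors $\gamma_z^*$ and some $r$ between $\sqrt{d/n}$ and $1$. The working models may be misspecified.

\begin{theorem}[Validity of $\hat\theta$ and its standard error beyond ultra-sparsity]\label{thm:main}
Suppose that Assumptions \ref{as:data}--\ref{as:rate} hold and that
\begin{equation}\label{eq:cond}
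d=o(n),\qquad r^2(\delta^2d+\ell)=o(1),\qquad \alpha k=o(\sqrt n).
\end{equation}
Then $\sqrt n(\hat\theta-\theta)/\hat\sigma$ converges in distribution to $N(0,1)$. If also $r\to0$, then
\begin{equation}\label{eq:lin}
\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n(\psi_{\gamma^*,i}-\theta)+o_P(1),\qquad \hat\sigma^2=\Var(\psi_{\gamma^*})+o_P(1).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. \citet{vdv} assume the rate $r=\sqrt{d/n}$, with $k$ of the order of the sparsity. At this rate, \eqref{eq:cond} becomes
\[
(1+\ell)d=o(n),\qquad \delta d=o(\sqrt n),\qquad \alpha k=o(\sqrt n).
\]
All three conditions follow from $d=o(\sqrt n)$, whatever the rule, the effect and the allocation. Under our regularity conditions, their theorem is thus the worst case of Theorem \ref{thm:main}. Table \ref{tab} lists cases where the gain is large. These include unblinded rules: if the selected common set differs from some deterministic set in at most $\nu$ covariates, with probability tending to one, we may take $\ell\le\nu\log(p+1)$.

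\begin{table}[h]
\centering
\caption{Sufficient conditions in a 1:1 trial with a common covariate set, under Assumptions \ref{as:data}--\ref{as:rate} with $r=\sqrt{d/n}$. The first row is ultra-sparsity.}\label{tab}
\medskip
\begin{tabular}{lll}
\hline
Selection rule & Distance between arms & Condition\\
\hline
Arbitrary & Arbitrary & $d=o(\sqrt n)$\\
Blinded & Arbitrary & $d=o(n)$ and $\delta d=o(\sqrt n)$\\
Blinded & $\delta=O(n^{-1/2})$ & $d=o(n)$\\
Unblinded, at most $\nu$ errors & $\delta=O(n^{-1/2})$ & $(1+\nu\log p)d=o(n)$\\
\hline
\end{tabular}
\end{table}

The case $\delta=O(n^{-1/2})$ is a natural one. A trial whose power stays away from one has $\theta=O(n^{-1/2})$. For a binary outcome with risks away from zero and one, \eqref{eq:binary} gives $\delta$ the same order whenever the conditional effects are comparable in size to their average.

To see why the theorem holds, condition on the blinded records. The labels are then independent Bernoulli variables with means $q=(q_1,\dots,q_n)$. For a common set, the own-observation biases of the two arms are $\Phi(q)/n$ and $\Phi(\one-q)/n$, with the \emph{same} function $\Phi$. Each may be of order $k/n$. We prove that the gradient of $\Phi$ has norm $O(k/\sqrt n)$, so their difference is only of order $(\alpha+\delta)k/n$. Selection adds an error of order $r\{(\delta^2d+\ell)/n\}^{1/2}$.

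The choice $r=1$ is allowed in Theorem \ref{thm:main}. It asks only for bounded coefficients, and for logistic models this holds regardless of the selection rule.

\begin{corollary}[No sparsity and no limiting model]\label{cor}
Let $Y$ be binary, let $h$ be logistic, and let Assumption \ref{as:data} hold with $\pi=1/2$ and $P(Y=1\mid X,Z)$ bounded away from zero and one. Suppose that a common set is selected by any function of $(X_i,Y_i)_{i\le n}$. If $d=o(n)$ and $d\,E\{\tau(X)^2\}\to0$, then $\sqrt n(\hat\theta-\theta)/\hat\sigma$ converges in distribution to $N(0,1)$.
\end{corollary}

\paragraph{Efficiency considerations.}
By \eqref{eq:lin}, when $r\to0$ the estimator behaves to first order as if $\gamma^*$ were known. If $h(X\T\gamma_z^*)=E(Y\mid X,Z=z)$ in both arms, then $\psi_{\gamma^*}-\theta$ is the efficient influence function. The estimator is then efficient throughout the range \eqref{eq:cond}.

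\section{Unequal Allocation and Large Constant Effects}\label{sec:ext}

Under unequal allocation the two biases no longer cancel, but their difference can be found by resampling, in the spirit of bootstrap bias correction. Keep the covariates, the outcomes and the selected set fixed. Replace the treatment labels by independent Bernoulli$(\pi)$ draws and repeat Steps 1b--3, setting an arm's mean to zero if it has no unique fit. Let $\hat b$ be the expectation of the result over these dummy labels. For a blinded rule, $\hat b$ is available before unblinding.

\begin{theorem}[Unequal allocation]\label{thm:dummy}
Suppose that Assumptions \ref{as:data}, \ref{as:link}(i) and \ref{as:rate} hold, so that $h$ is bounded, and that $\hat S_1=\hat S_0$. If $d=o(n)$ and $r^2(\delta^2d+\ell)=o(1)$, then the conclusions of Theorem \ref{thm:main} hold for $\hat\theta-\hat b$, with $\hat\sigma$ unchanged.
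\end{theorem}

A large effect makes the outcomes informative about the labels. If the effect is a constant shift, it can be subtracted before the review, as with the adjusted responses of \citet{rosenbaum}. Let $\hat t$ be the unadjusted difference in means, rounded to a multiple of $n^{-1/2}$. Select a common set from the records $(X_i,Y_i-\hat tZ_i)$ alone, and carry out Steps 1b--3 on the original data with the identity link.

\begin{theorem}[Constant effects of any size]\label{thm:shift}
Let $\pi=1/2$ and $Y=Y(0)+\theta Z$, with $Z$ independent of $\{X,Y(0)\}$. Suppose that $Y(0)$ has a conditional density $g(y\mid X)$ whose square root is absolutely continuous, with $E\int\{\partial_y\sqrt{g(y\mid X)}\}^2dy=O(1)$. Suppose that Assumptions \ref{as:data}--\ref{as:rate} hold, with $r\to0$ and the same $\gamma^*$, whenever $\hat t$ is replaced in the selection step by a deterministic sequence $t_n=\theta+O(n^{-1/2})$. If $d=o(n)$, then all conclusions of Theorem \ref{thm:main} hold.
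\end{theorem}

Both theorems are proved in Appendix \ref{app:ext}.

\section{Sharpness of the Conditions}\label{sec:sharp}

In each example below, one of the conditions on $\delta$, $\ell$ and $\alpha$ just fails, and the other two quantities are zero. By \emph{screening} we mean keeping the intercept and the $k-1$ other covariates with the largest $|\sum_iX_{ij}(Y_i-1/2)|$.

\begin{theorem}[Failure at the boundary]\label{thm:sharp}
There is an absolute constant $c>0$ such that the following holds for every $\lambda>0$. In each case below there are trials with a binary outcome, $\theta=0$, logistic working models and a common covariate set that satisfy Assumptions \ref{as:data}--\ref{as:rate} with $r=\sqrt{d/n}$, and in which $\sqrt n\hat\theta/\hat\sigma=N_n+b_n$ with $N_n$ asymptotically standard normal.
\begin{enumerate}
\item[(a)] Take any sequences with $k\ge2$, $p\ge n^2$, $d=o(n)$, $\delta\le1/4$ and $\delta d/\sqrt n\to\lambda$. With $\pi=1/2$ and blinded screening of the pooled sample, $P(b_n\ge c\lambda)\to1$.
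\item[(b)] Take any sequences with $k\ge2$, $p\ge n^2$ and $d/\sqrt n\to\lambda$. With $\pi=1/2$, $\delta=0$ and screening of the control arm, $P(b_n\ge c\lambda)\to1$.
\item[(c)] Take $p=k$ with $k/\sqrt n\to\lambda$. With fixed $\pi>1/2$, $\delta=0$ and no selection, $b_n\to\lambda(2\pi-1)/\sqrt{\pi(1-\pi)}$ in probability.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:sharp}. In all three cases the one-sided Wald test exceeds its level asymptotically, and its Type I error approaches one as $\lambda$ grows. Part (a) shows that $\delta d=o(\sqrt n)$ is sharp, including the logarithm, over the range from $d\asymp\sqrt n$ to $d=o(n)$. Part (b) shows that ultra-sparsity cannot be relaxed for all selection rules, even in a 1:1 trial under the strong null. Part (c) is a logistic counterpart of the bias that is familiar from linear adjustment \citep{leiding}.

\section{Discussion}\label{sec:disc}

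Ultra-sparsity protects the post-selection estimator against three things at once: unblinded selection, an asymmetric analysis, and a large difference between the arms. Investigators control the first two. When selection is blinded, the analysis is symmetric and the arms differ by $O(n^{-1/2})$, the estimator and its usual standard error remain valid up to $k\log(p\vee n)=o(n)$.

The results have limits. A zero average effect does not make $\delta$ small, and Theorem \ref{thm:sharp}(a) shows that opposite subgroup effects can invalidate the test once $\delta d$ reaches the order $\sqrt n$. We assume a bounded outcome and a sub-Gaussian design, which are not among the stated assumptions of \citet{vdv}. The condition on $\ell$ is shown to be sharp only when $\ell$ is of order $d$. Finally, the results are asymptotic and concern simple randomization. We report no simulations, and the small-sample variance corrections discussed by \citet{vdv} and \citet{alene} remain relevant.

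\appendix
\section{Theoretical derivations}
\subsection{Assumptions}\label{app:ass}

The constant $K\ge2$ and the function $h$ do not depend on $n$. A vector is called \emph{sparse} if it has at most $2k$ non-zero coordinates.

\begin{assumption}[Data]\label{as:data}
We have $1/K\le\pi\le1-1/K$, $|Y|\le K$, $\|X\|_\infty\le K$ and $E\Var(Y\mid X,Z)\ge1/K$. For every sparse unit vector $u$,
\[
E(X\T u)^2\ge1/K,\qquad E\exp\{(X\T u)^2/K^2\}\le2 .
\]
\end{assumption}

\begin{assumption}[Link]\label{as:link}
The function $h$ is three times continuously differentiable on $\mathbb R$, with $h'>0$. Moreover, either
\begin{enumerate}
\item[(i)] $h$ and its first three derivatives are bounded, as for the logistic model; or
\item[(ii)] $\max_{i,z}|X_i\T\hat\gamma_z|\le K$ with probability tending to one, and $|X\T\gamma_z^*|\le K$ almost surely for the vectors in Assumption \ref{as:rate}.
\end{enumerate}
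\end{assumption}

\begin{assumption}[Rate]\label{as:rate}
The fits $\hat\gamma_z$ exist with probability tending to one. There are deterministic vectors $\gamma_z^*$ with at most $k$ non-zero coordinates and $\|\gamma_z^*\|\le K$, and a sequence $r\in[\sqrt{d/n},1]$, such that $\|\hat\gamma_z-\gamma_z^*\|=O_P(r)$ for $z=0,1$.
\end{assumption}

Lemma \ref{lem:rate} gives sufficient conditions for Assumption \ref{as:rate}.

Case (ii) of Assumption \ref{as:link} allows linear and log-linear models, and it reduces to case (i). Take a bounded smooth function $\chi$ with bounded derivatives, $\chi'>0$ and $\chi(s)=s$ on $[-K,K]$, and replace $h$ by $h\circ\chi$. With probability tending to one, $\hat\gamma_z$ still solves the score equations, and $\hat\theta$, $\hat\sigma$ and $\psi_{\gamma^*}$ are unchanged. We therefore assume (i) in all proofs. We also assume $d=o(n)$ and take $n$ large. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences.

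\subsection{Bounds that hold for all selected sets}

Any bounded set of sparse vectors contains an $n^{-2}$-net of size at most $e^{Cd}$, in which each vector has an approximant with the same support. Passing to the approximant changes each $X_i\T u$ by at most $K\sqrt{2k}\,n^{-2}$. This is negligible in every bound below, so a union bound over such a net gives uniformity. Put $T=K\sqrt{\log(n/d)}$.

By the Paley--Zygmund and Chebyshev inequalities, there is $\epsilon_0>0$ such that
\[
P(|X\T u|\ge\epsilon_0,\ |X\T u'|\le1/\epsilon_0)\ge2\epsilon_0
\]
for all sparse unit vectors $u,u'$. Let $\mathcal I$ be the family of index sets $\{i:|X_i\T u|\ge\epsilon_0,\ |X_i\T u'|\le1/\epsilon_0\}$. Each is determined by four half-spaces with sparse normals, so $|\mathcal I|\le e^{Cd}$ by Sauer's lemma. Call $a\in[0,1]^n$ \emph{$c$-spread} if $\sum_{i\in I}a_i\ge cn$ for every $I\in\mathcal I$. We use three facts repeatedly.

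\begin{enumerate}
\item[(F1)] If $a$ is $c$-spread, then for sparse $\gamma$ with $\|\gamma\|\le R$ and sparse unit $u$,
\[
\frac1n\sum_ia_ih'(X_i\T\gamma)(X_i\T u)^2\ge c\epsilon_0^2\min_{|s|\le R/\epsilon_0}h'(s)>0.
\]
\item[(F2)] Fix the covariates. If $m$ is $c$-spread and $A_i\in[0,1]$ are independent with means $m_i$, then $A$ is $c/2$-spread except with probability $|\mathcal I|e^{-c^2n/2}$. This is Hoeffding's inequality with a union bound.
\item[(F3)] Let $L$ be convex with Hessian at least $\kappa I$ on the unit ball around $\gamma$, and let $\|\nabla L(\gamma)\|<\kappa$. Then $L$ has a unique minimizer, within $\|\nabla L(\gamma)\|/\kappa$ of $\gamma$. Indeed, beyond that distance $L$ increases along every ray from $\gamma$.
\end{enumerate}

\begin{lemma}[Design]\label{lem:design}
With probability tending to one, the vectors $\one,Z,\one-Z,q,\one-q$ are $c$-spread, and all sparse unit vectors $u$ satisfy
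\begin{equation}\label{eq:design}
\sum_i(X_i\T u)^2\le Cn,\qquad \sum_i(|X_i\T u|-T)_+^2\le Cd .
\end{equation}
\end{lemma}

\begin{proof}
The Vapnik--Chervonenkis inequality bounds the probability that some $I\in\mathcal I$ has fewer than $\epsilon_0n$ elements by $8e^{Cd-n\epsilon_0^2/32}$. Hence $\one$ is spread. Given the covariates, the other four vectors have independent entries with mean $\pi$ or $1-\pi$, so (F2) applies.

Next, $(|s|-T)^2\le s^2-T^2$ for $|s|\ge T$, so $E\exp\{(|X\T u|-T)_+^2/K^2\}\le1+2d/n$. After division by $K^2$, the two sums in \eqref{eq:design} thus have exponential moments at most $2^n$ and $e^{2d}$. Apply Markov's inequality over a net.
\end{proof}

Put $w_i=q_i-\pi$. Randomization gives $E(w_i\mid X_i)=0$, and $E\|w\|^2=n\delta^2$. Let $\mathcal B$ be the $\sigma$-field generated by $B_1,\dots,B_n$. Given $\mathcal B$, the $Z_i$ are independent Bernoulli$(q_i)$ variables.

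\begin{lemma}[Uniform bounds]\label{lem:unif}
Fix $M$. With suprema over sparse $\gamma$ with $\|\gamma\|\le M$ and sparse unit $u$,
\begin{align}
\sup\Big|\frac1n\sum_i(Z_i-q_i)\{Y_i-h(X_i\T\gamma)\}X_i\T u\Big|&=O_P\big(\sqrt{d/n}\big),\label{eq:u1}\\
\eta_M:=\sup\Big|\frac1n\sum_iw_ih'(X_i\T\gamma)X_i\T u\Big|&=O_P\big\{\min(1,\delta T)\sqrt{d/n}\big\}.\label{eq:u2}
\end{align}
With the supremum over $\gamma$ with at most $k$ non-zero coordinates and $\|\gamma-\gamma_z^*\|\le Mr$,
\begin{equation}\label{eq:u3}
\sup\Big|\frac1{\sqrt n}\sum_iw_i\{h(X_i\T\gamma)-h(X_i\T\gamma_z^*)\}\Big|=O_P(\delta r\sqrt d).
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:u1}, condition on $\mathcal B$ and use \eqref{eq:design} and Hoeffding's inequality over a net. Conditioning on the covariates instead gives $\eta_M=O_P(\sqrt{d/n})$.

For the other bound on $\eta_M$, write $X_i\T u$ as its value clipped to $[-T,T]$ plus an excess. By Cauchy--Schwarz and \eqref{eq:design}, the excess contributes at most $C\|w\|\sqrt d/n$. The clipped summands have mean zero and are bounded by $CT|w_i|$. By symmetrization and the sub-Gaussian maximal inequality, their average has expected maximum over a net at most $CT\sqrt d\,E\|w\|/n$. The error from the net is at most $C\|w\|/n$. This proves \eqref{eq:u2}.

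For \eqref{eq:u3} we use the contraction principle \citep[Theorem 4.12]{lt}. For independent signs $\epsilon_i$ and 1-Lipschitz $\phi_i$ with $\phi_i(0)=0$, it states that $E\sup_t|\sum\epsilon_i\phi_i(t_i)|\le2E\sup_t|\sum\epsilon_it_i|$ over any bounded set of $t$. Symmetrize, and apply it with $t_i=w_iX_i\T(\gamma-\gamma_z^*)$. Since $\|\gamma-\gamma_z^*\|_1\le\sqrt{2k}Mr$, the expected supremum is at most
\[
Cr\sqrt{k/n}\;E\max_{j\le p}\Big|\sum_i\epsilon_iw_iX_{ij}\Big|\le Cr\delta\sqrt{k\log(2p)} .\qedhere
\]
\end{proof}

\subsection{The standardized mean as a function of the assignment}

In this subsection the covariates and outcomes are fixed and satisfy \eqref{eq:design}. Fix a set $S$ of at most $k$ terms that includes the intercept, and let $x_i=X_{i,S}$. For $y\in\mathbb R^n$ write $\av y=n^{-1}\sum_iy_ix_i$. Products inside these brackets are taken coordinatewise. Then
\[
\|x_i\|^2\le K^2k,\qquad \Big\|\frac1n\sum_ix_ix_i\T\Big\|\le C,\qquad \|\av y\|\le C\|y\|/\sqrt n .
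\]
For weights $a\in[0,1]^n$, let $\gamma(a)$ minimize the convex function
\[
L_a(\gamma)=\frac1n\sum_ia_i\int_0^{x_i\T\gamma}\{h(s)-Y_i\}\,ds,
\]
and put $F(a)=\sum_ih\{x_i\T\gamma(a)\}$. If there is no unique minimizer, put $F(a)=0$. In either case $|F(a)|\le Cn$. Let $H(a)$ be the Hessian of $L_a$ at $\gamma(a)$. When it is invertible, define
\[
e_i(a)=Y_i-h\{x_i\T\gamma(a)\},\qquad \beta(a)=H(a)^{-1}\frac1n\sum_ih'\{x_i\T\gamma(a)\}x_i,\qquad \omega_i(a)=x_i\T\beta(a).
\]
The implicit function theorem gives $\partial_jF(a)=e_j(a)\omega_j(a)$.

For $m\in[0,1]^n$, let $A$ have independent Bernoulli$(m_i)$ entries, and define
\[
\Phi(m)=EF(A)-F(m).
\]
We add a subscript $S$ to these objects when the set matters. Given constants $c$ and $M$, call $m$ \emph{regular} if it is $c$-spread, $\gamma(m)$ exists, $\|\gamma(m)\|\le M$ and $\max_i|\omega_i(m)|\le M$.

\begin{lemma}[Own-observation bias]\label{lem:key}
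Let $2\le t=o(n/\log n)$. Uniformly over $S$ and regular $m$,
\begin{enumerate}
\item[(a)] $|\Phi(m)|\le Ck$;
\item[(b)] $\big\{E|F(A)-F(m)-\nabla F(m)\T(A-m)-\Phi(m)|^t\big\}^{1/t}\le C\sqrt{t(k+t)}$;
\item[(c)] $\|\nabla\Phi(m)\|\le Ck/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varepsilon=k/n$ and $\xi=A-m$. Quantities without an argument are evaluated at $m$, and $h_i',h_i''$ are the derivatives of $h$ at $x_i\T\gamma$. By definition,
\begin{equation}\label{eq:centre}
\av{me}=0,\qquad \av{(1-m\omega)h'}=0 .
\end{equation}
Let $\kappa$ be the bound in (F1) for $c/4$-spread weights and $R=M+2$. Put $\zeta=\|\av{\xi e}\|+\|\av{\xi\omega h'}\|$. Hoeffding's inequality on a $1/2$-net of the sphere gives $P(\sqrt n\zeta>s)\le2\cdot5^ke^{-s^2/C}$, and hence
\begin{equation}\label{eq:zeta}
\{E(\sqrt n\zeta)^t\}^{1/t}\le C\sqrt{k+t}.
\end{equation}
Let $\mathcal G$ be the event that $A$ is $c/2$-spread and $\zeta\le\kappa/2$. By this tail bound and (F2), $P(\mathcal G^c)\le e^{-n/C}$.

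Since $\nabla L_A(\gamma)=-\av{\xi e}$, (F3) gives $\|\gamma(A)-\gamma\|\le\zeta/\kappa\le1/2$ on $\mathcal G$. By \eqref{eq:centre},
\[
H(A)\{\beta(A)-\beta\}=\av{(1-A\omega)h'\{x\T\gamma(A)\}}=-\av{\xi\omega h'}+O(\|\gamma(A)-\gamma\|).
\]
The residuals and the $\omega_i$ are bounded. On $\mathcal G$ we therefore have
\begin{equation}\label{eq:first}
\|\gamma(A)-\gamma\|+\|\beta(A)-\beta\|\le C\zeta,\qquad \|\nabla F(A)-\nabla F(m)\|\le C\sqrt n\,\zeta .
\end{equation}

\emph{Step 1: Proof of (a).} On $\mathcal G$, the score equations at $m$ and at $A$ give
\[
F(A)-F(m)-\nabla F(m)\T\xi=\sum_i(1-A_i\omega_i)\big[h\{x_i\T\gamma(A)\}-h(x_i\T\gamma)\big].
\]
By Taylor expansion and \eqref{eq:centre}, the right side equals
\[
-n\av{\xi\omega h'}\T\{\gamma(A)-\gamma\}+O(n\|\gamma(A)-\gamma\|^2)=O(n\zeta^2).
\]
Off $\mathcal G$ the left side is $O(n)$. Take expectations and use \eqref{eq:zeta} with $t=2$.

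\emph{Step 2: Finite differences are close to derivatives.} Let $D_jF(A)$ be the value of $F$ with $A_j$ set to one, minus its value with $A_j$ set to zero. We claim that on $\mathcal G$,
\begin{equation}\label{eq:disc}
\|DF(A)-\nabla F(A)\|\le C\sqrt n\,\varepsilon .
\end{equation}
Let $A^j$ be $A$ with entry $j$ flipped, and put $s_j=1-2A_j$ and $\Delta_j=\gamma(A^j)-\gamma(A)$. The vector $A^j$ is $c/4$-spread, and $\|\nabla L_{A^j}\{\gamma(A)\}\|\le C\sqrt k/n$. So $\|\Delta_j\|\le C\sqrt k/n$ by (F3). Define $n\times n$ matrices by
\[
J_{ij}=x_i\T\Delta_j,\qquad N_{ij}=h\{x_i\T\gamma(A^j)\}-h\{x_i\T\gamma(A)\}-h'\{x_i\T\gamma(A)\}J_{ij}.
\]
Then $|J_{ij}|\le C\varepsilon$, $\sum_iJ_{ij}^2\le C\varepsilon$ and $|N_{ij}|\le CJ_{ij}^2$. Subtracting the score equations at $A$ and $A^j$ gives
\begin{equation}\label{eq:flip}
nH(A)\Delta_j=s_je_j(A^j)x_j-\sum_iA_iN_{ij}x_i .
\end{equation}
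Thus $J=G[\diag\{s_je_j(A^j)\}-\diag(A)N]$, where $G_{il}=x_i\T H(A)^{-1}x_l/n$. Each row of $G$ has squared norm at most $C\varepsilon$, so $\sum_jJ_{ij}^2\le C\varepsilon(1+\|N\|)^2$. Schur's test now yields
\[
\|N\|^2\le\Big(\max_i\sum_j|N_{ij}|\Big)\Big(\max_j\sum_i|N_{ij}|\Big)\le C\varepsilon^2(1+\|N\|)^2 .
\]
Since $\varepsilon\to0$, it follows that $\|N\|\le C\varepsilon$.

By the definition of $\beta(A)$, we have $F(A^j)-F(A)=n\beta(A)\T H(A)\Delta_j+\sum_iN_{ij}$. Inserting \eqref{eq:flip} and multiplying by $s_j$ gives
\[
D_jF(A)=e_j(A^j)\omega_j(A)+s_j\sum_i\{1-A_i\omega_i(A)\}N_{ij}.
\]
Claim \eqref{eq:disc} follows, because $|e_j(A^j)-e_j(A)|\le C\varepsilon$ and $\|\omega(A)\|\le C\sqrt n$.

\emph{Step 3: Proof of (b).} The moment form of the Efron--Stein inequality \citep[Theorem 2]{bblm} implies, for any function $V$ of independent Bernoulli variables and $t\ge2$, that
\[
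(E|V-EV|^t)^{1/t}\le C\sqrt t\,(E\|DV\|^t)^{1/t},
\]
with an absolute constant $C$. Take $V=F(A)-\nabla F(m)\T A$. On $\mathcal G$, \eqref{eq:first} and \eqref{eq:disc} give $\|DV\|\le C\sqrt n(\zeta+\varepsilon)$. The event $\mathcal G^c$ contributes at most $Cn^{3/2}e^{-n/(Ct)}=o(1)$. Now use \eqref{eq:zeta}.

\emph{Step 4: Proof of (c).} The expectation $EF(A)$ is affine in each $m_j$, with slope $ED_jF(A)$; this is the Margulis--Russo formula. Hence
\begin{equation}\label{eq:russo}
\nabla\Phi(m)=E\{DF(A)-\nabla F(m)\}.
\end{equation}
We show that the vector in braces is linear in $\xi$ up to an error of expected norm $O(\sqrt n\varepsilon)$. Define
\[
g=H^{-1}\av{\xi e},\qquad v=H^{-1}\av{(1-m\omega)h''\tilde g-\xi\omega h'},
\]
where $\tilde g_i=x_i\T g$, and put $\tilde v_i=x_i\T v$. Both $g$ and $v$ have the form $\sum_l\xi_lb_l$ with $b_l=n^{-1}(c_lQ+c_l'Q')x_l$, for deterministic bounded scalars $c_l,c_l'$ and matrices $Q,Q'$ of bounded norm. Therefore $|x_i\T b_i|\le C\varepsilon$ and $\sum_l(x_i\T b_l)^2\le C\varepsilon$. This has two consequences.

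First, $\tilde g_i$ and $\tilde v_i$ are sub-Gaussian with variance proxy $C\varepsilon$. Since $\varepsilon\log n\to0$,
\begin{equation}\label{eq:four}
E(\tilde g_i^4+\tilde v_i^4)\le C\varepsilon^2,\qquad P(\max_i|\tilde v_i|>1)\le n^{-5}.
\end{equation}
Second, for any deterministic vector $y$ with bounded entries,
\begin{equation}\label{eq:quad}
E\|\av{y\xi\tilde g}\|+E\|\av{y\xi\tilde v}\|\le C\varepsilon .
\end{equation}
Indeed, each bracket has the form $n^{-1}\sum_{i,l}\xi_i\xi_ly_i(x_i\T b_l)x_i$. The terms with $i=l$ sum to a vector of norm at most $C\varepsilon$. The sum of the others has second moment at most $Cn^{-2}\sum_{i,l}\|x_i\|^2(x_i\T b_l)^2\le C\varepsilon^2$.

Work on $\mathcal G'=\mathcal G\cap\{\max_i|\tilde v_i|\le1\}$, and put $\rho=\gamma(A)-\gamma-g$ and $\rho'=\beta(A)-\beta-v$. By \eqref{eq:centre} and the definition of $g$,
\[
\nabla L_A(\gamma+g)=\av{\xi h'\tilde g}+\av{O(\tilde g^2)} .
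\]
Both $\gamma+g$ and $\gamma(A)$ lie within $1/2$ of $\gamma$, so strong convexity gives $\|\rho\|\le\|\nabla L_A(\gamma+g)\|/\kappa$. By \eqref{eq:four} and \eqref{eq:quad}, $E(\|\rho\|1_{\mathcal G'})\le C\varepsilon$.

The factors $1-A_i(\omega_i+\tilde v_i)$ are bounded on $\mathcal G'$. Expanding $h'$, and using \eqref{eq:centre} and the definition of $v$ to remove the constant and linear terms, we get
\begin{align*}
H(A)\rho'&=\av{\{1-A(\omega+\tilde v)\}\,h'\{x\T\gamma(A)\}}\\
&=-\av{\xi h'\tilde v}-\av{\xi\omega h''\tilde g}+\av{O(\tilde g^2+\tilde v^2+|x\T\rho|)} .
\end{align*}
Hence $E(\|\rho'\|1_{\mathcal G'})\le C\varepsilon$ as well. Finally, on $\mathcal G'$,
\[
e_j(A)\omega_j(A)=e_j\omega_j+\Lambda_j+O(\tilde g_j^2+\tilde v_j^2+|x_j\T\rho|+|x_j\T\rho'|),\qquad \Lambda_j=e_j\tilde v_j-h_j'\omega_j\tilde g_j .
\]
Together with \eqref{eq:disc}, this gives $E\{\|DF(A)-\nabla F(m)-\Lambda\|1_{\mathcal G'}\}\le C\sqrt n\varepsilon$. The complement of $\mathcal G'$ has probability at most $2n^{-5}$, and the same norm is always $O(n^{3/2})$. Since $E\Lambda=0$, part (c) follows from \eqref{eq:russo}.
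\end{proof}

\subsection{Theorem \ref{thm:main}: Validity beyond ultra-sparsity}\label{app:main}

Put $\bar\gamma_1=\gamma_{\hat S_1}(q)$ and $\bar\gamma_0=\gamma_{\hat S_0}(\one-q)$, padded with zeros. These are the fits obtained when the labels are replaced by their conditional means. The convex set
\[
\mathcal M=\{c_1q+c_0(\one-q):c_0,c_1\in[0,1],\ c_0+c_1\ge1/K\}
\]
contains $q$, $\one-q$, $\pi\one$ and $(1-\pi)\one$.

\begin{lemma}[Expansion]\label{lem:exp}
Suppose that Assumptions \ref{as:data}--\ref{as:rate} hold, $(1+\ell)d=o(n)$ and $\delta d=O(\sqrt n)$. Then $\|\bar\gamma_z-\hat\gamma_z\|=O_P(\sqrt{d/n})$ and
\begin{equation}\label{eq:exp}
n\hat\theta=\sum_i\psi_{\bar\gamma,i}+\Phi_{\hat S_1}(q)-\Phi_{\hat S_0}(\one-q)+o_P(\sqrt n).
\end{equation}
The difference of the two $\Phi$ terms is $O_P\{(\alpha+\delta)k\}$. If $\hat S_1=\hat S_0$, then $\Phi_{\hat S_1}$ is Lipschitz on $\mathcal M$ with constant $O_P(k/\sqrt n)$.
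\end{lemma}

\begin{proof}
\emph{Localization.} By \eqref{eq:u1}, the gradient of $L_q$ at $\hat\gamma_1$, in the coordinates $\hat S_1$, has norm $O_P(\sqrt{d/n})$. The same holds in the control arm. Facts (F1) and (F3) give the existence of $\bar\gamma_z$, with probability tending to one, and the first claim.

Let $\mathcal S_M$ consist of the pairs $(S_1,S_0)$ on the list of Section \ref{sec:main} for which $\gamma_{S_1}(q)$ and $\gamma_{S_0}(\one-q)$ exist and lie within $Mr$ of $\gamma_1^*$ and $\gamma_0^*$. This family is $\mathcal B$-measurable. By taking $M$ large, we make the limiting probability that it contains the selected pair as close to one as we wish. We also restrict to the $\mathcal B$-measurable event that \eqref{eq:design} holds and that $q$ and $\one-q$ are spread. Every $m\in\mathcal M$ is then spread.

\emph{Regularity.} Consider a pair in $\mathcal S_M$ with $S_1=S_0$. Each of $L_q$ and $L_{\one-q}$ has a minimizer of norm at most $C$, and a minimum of at least $-C$. By (F1) and convexity, each grows at least linearly outside the unit ball around its minimizer. Both are therefore positive outside a ball of some constant radius $M'\ge K+M$. For $m\in\mathcal M$, the function $L_m=c_1L_q+c_0L_{\one-q}$ is also positive there, and $L_m(0)=0$. Hence $\gamma(m)$ exists and $\|\gamma(m)\|\le M'$. For a pair with $S_1\ne S_0$ we use only $m=q$ with $S_1$ and $m=\one-q$ with $S_0$, for which this bound holds by definition.

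Write $m=\bar m\one+(c_1-c_0)w$, where $\bar m=c_1\pi+c_0(1-\pi)\ge K^{-2}$. If $\iota$ is the coordinate vector of the intercept, then
\[
H(m)\{\beta(m)-\iota/\bar m\}=-\frac{c_1-c_0}{\bar m}\av{w\,h'\{x\T\gamma(m)\}} .
\]
Thus $\|\beta(m)-\iota/\bar m\|\le C\eta_{M'}$. By \eqref{eq:u2}, we may restrict to a further $\mathcal B$-measurable event, of probability as close to one as we wish, on which $\eta_{M'}\le C\min(1,\delta T)\sqrt{d/n}$. Since $kT^2\le K^2d$, we obtain
\begin{equation}\label{eq:omega}
\max_i|\omega_i(m)-1/\bar m|\le C\delta d/\sqrt n\le C,\qquad \|\omega(m)-\one/\bar m\|\le C\sqrt d .
\end{equation}
All these $m$ are therefore regular, with common constants.

Lemma \ref{lem:key}(a) bounds each $\Phi$ term by $Ck$, which suffices when $\alpha=1$. For a common set, integrating Lemma \ref{lem:key}(c) along segments in $\mathcal M$ gives the Lipschitz bound. The bound on the difference follows from $\|q-(\one-q)\|\le\sqrt n|2\pi-1|+2\|w\|$.

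\emph{Linearization.} Apply Lemma \ref{lem:key}(b) conditionally on $\mathcal B$, with $m=q$, $A=Z$ and $t=2+\ell$. This is allowed because $t\log n\le td=o(n)$. The expected maximum of at most $e^\ell$ variables is at most $e^{\ell/t}\le e$ times their largest $L^t$ norm. Since $k+t\le Cd$, uniformly over $\mathcal S_M$,
\[
F_{S_1}(Z)=F_{S_1}(q)+\sum_i(Z_i-q_i)e_i(q)\omega_i(q)+\Phi_{S_1}(q)+O_P\big\{\sqrt{(1+\ell)d}\big\}.
\]
By \eqref{eq:omega}, Hoeffding's inequality and a union bound, replacing $\omega_i(q)$ by $1/\pi$ causes a uniform error of the same order. Moreover, $\sum_iq_ie_i(q)=0$, and $F_{\hat S_1}(Z)=\sum_i\hat Y_{1,i}$ whenever $Z$ is spread. For the selected pair this gives
\[
\sum_i\hat Y_{1,i}=\sum_i\Big[h(X_i\T\bar\gamma_1)+\frac{Z_i}{\pi}\{Y_i-h(X_i\T\bar\gamma_1)\}\Big]+\Phi_{\hat S_1}(q)+o_P(\sqrt n).
\]
Subtracting the corresponding expression for the control arm proves \eqref{eq:exp}.
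\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $r^2\ge d/n$, condition \eqref{eq:cond} implies $(1+\ell)d=o(n)$ and $\delta d=o(\sqrt n)$. Lemma \ref{lem:exp} therefore gives
\begin{equation}\label{eq:red}
\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_i(\psi_{\bar\gamma,i}-\theta)+o_P(1).
\end{equation}
By \eqref{eq:u3},
\begin{equation}\label{eq:leak}
\frac1{\sqrt n}\sum_iw_i\{f_{\bar\gamma}(X_i)-f_{\gamma^*}(X_i)\}=O_P(\delta r\sqrt d)=o_P(1).
\end{equation}

Put $\sigma^2(\gamma)=\Var(\psi_\gamma)$. It is at least $E\Var(Y\mid X,Z)\ge1/K$, and it is Lipschitz on pairs of $k$-sparse vectors. The variables $\psi_\gamma$ are uniformly bounded. By Hoeffding's inequality over a net, their first two sample moments are consistent uniformly over sparse $\gamma_1,\gamma_0$ of bounded norm. As $\hat\pi-\pi=o_P(1)$, it follows that
\begin{equation}\label{eq:var}
\hat\sigma^2=\sigma^2(\hat\gamma)+o_P(1).
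\end{equation}
This step uses only the assumptions and $d=o(n)$. By passing to subsequences, it now suffices to treat two cases.

\emph{Case 1: $r\to0$.} For each pair in $\mathcal S_M$, the corresponding vector with entries $f_{\bar\gamma}(X_i)-f_{\gamma^*}(X_i)$ is $\mathcal B$-measurable and has norm at most $C\sqrt n\,r$. Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:noise}
\frac1{\sqrt n}\sum_i(Z_i-q_i)\{f_{\bar\gamma}(X_i)-f_{\gamma^*}(X_i)\}=O_P(r\sqrt{1+\ell})=o_P(1).
\end{equation}
Since $Z_i-\pi=(Z_i-q_i)+w_i$, equations \eqref{eq:red}--\eqref{eq:noise} prove \eqref{eq:lin}. Lindeberg's theorem gives normality.

\emph{Case 2: $r$ is bounded away from zero.} Now \eqref{eq:cond} forces $\delta\to0$ and $\ell\to0$. The list eventually has at most one element, so we may take $\bar\gamma$ to be $\mathcal B$-measurable. The i.i.d.\ variables $w_i\{Y_i-f_{\gamma^*}(X_i)\}/\{\pi(1-\pi)\}$ have mean $\theta$ and second moment $O(\delta^2)$. Hence \eqref{eq:red} and \eqref{eq:leak} give
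\[
\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_i\frac{Z_i-q_i}{\pi(1-\pi)}\{Y_i-f_{\bar\gamma}(X_i)\}+o_P(1).
\]
Given $\mathcal B$, the summands are independent, centered and bounded. We have $E\{(Z_i-\pi)^2\mid B_i\}=q_i(1-q_i)+w_i^2$ and $\theta=O(\delta)$. The uniform convergence argument used for \eqref{eq:var} then shows that the conditional variance of the normalized sum is $\sigma^2(\bar\gamma)+o_P(1)=\hat\sigma^2+o_P(1)$. The Berry--Esseen theorem, applied conditionally on $\mathcal B$, completes the proof.
\end{proof}

\subsection{Corollary \ref{cor}: Verifying the rate assumption}

\begin{lemma}\label{lem:rate}
Let Assumptions \ref{as:data} and \ref{as:link}(i) hold, and let $d=o(n)$.
\begin{enumerate}
\item[(a)] Suppose that each $\gamma_z^*$ is $k$-sparse, has norm at most $K$ and solves $E[X\{Y-h(X\T\gamma_z^*)\}\mid Z=z]=0$. If its coordinates outside $\hat S_z$ have norm $O_P(\sqrt{d/n})$, then Assumption \ref{as:rate} holds with $r=\sqrt{d/n}$.
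\item[(b)] Suppose that $Y$ is binary, $h$ is logistic and $P(Y=1\mid X,Z)$ is bounded away from zero and one. Then Assumption \ref{as:rate} holds with $\gamma_z^*=0$ and $r=1$, for every selection rule.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Hoeffding's inequality, the largest coordinate of the average score in arm $z$ at $\gamma_z^*$ is $O_P\{\sqrt{\log(p\vee n)/n}\}$ in absolute value. By \eqref{eq:design}, the score in the coordinates $\hat S_z$, evaluated at the restriction of $\gamma_z^*$ to $\hat S_z$, then has norm $O_P(\sqrt{d/n})$. Apply (F1) and (F3).

(b) Since $\one$ is spread, every sparse unit $u$ has $|X_i\T u|\ge\epsilon_0$ for at least $cn$ participants. Call such a participant discordant if they are in arm $z$ and $2Y_i-1$ has the opposite sign to $X_i\T u$. Given the covariates, these events are independent and have probability at least $c$. There are at most $e^{Cd}$ patterns of signs and threshold crossings. By Hoeffding's inequality, with probability tending to one every $u$ has at least $cn$ discordant participants. The negative log-likelihood of arm $z$ is then at least $cn\|\gamma\|$ for all sparse $\gamma$, and it is at most $n\log2$ at zero. So the fit exists and has bounded norm, simultaneously for all sets.
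\end{proof}

Corollary \ref{cor} follows from part (b), formula \eqref{eq:binary} and Theorem \ref{thm:main} with $r=1$ and $\ell=\alpha=0$.

\subsection{Theorems \ref{thm:dummy} and \ref{thm:shift}: Unequal allocation and constant effects}\label{app:ext}

\begin{proof}[Proof of Theorem \ref{thm:dummy}]
Rescaling the weights does not change the fit, so $F(\pi\one)=F\{(1-\pi)\one\}$ for the selected set. Hence $n\hat b=\Phi(\pi\one)-\Phi\{(1-\pi)\one\}$. By the Lipschitz bound of Lemma \ref{lem:exp},
\[
|\Phi(q)-\Phi(\one-q)-n\hat b|=O_P(k\|w\|/\sqrt n)=O_P(\delta k)=o_P(\sqrt n).
\]
Thus \eqref{eq:red} holds for $\hat\theta-\hat b$. The rest of the proof of Theorem \ref{thm:main} does not involve $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shift}]
We use Le Cam's discretization argument. First replace $\hat t$ by a deterministic $t_n=\theta+O(n^{-1/2})$, and regard $Y-t_nZ$ as the outcome. Selection is then blinded, and the two conditional densities differ by a shift of $\theta-t_n$. By \eqref{eq:hell} and Cauchy--Schwarz,
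\[
\delta^2\le\tfrac14(\theta-t_n)^2E\int\{\partial_y\sqrt{g(y\mid X)}\}^2dy=O(1/n).
\]
Theorem \ref{thm:main} applies, with a larger $K$ and with the intercept of $\gamma_1^*$ lowered by $t_n$. Shifting the treated outcomes lowers $\hat\theta$, $\theta$ and $\psi_{\gamma^*}$ by $t_n$ and leaves $\hat\sigma$ unchanged. So \eqref{eq:lin} holds for the original outcomes, with a leading term that does not depend on $t_n$.

For each fixed $J$, it follows that \eqref{eq:lin} holds simultaneously for the sequences $t_n=(\lfloor\sqrt n\theta\rfloor+j)/\sqrt n$ with integers $|j|\le J$. As $\hat t-\theta=O_P(n^{-1/2})$, the limiting probability that $\hat t$ is none of these tends to zero as $J$ grows. This proves \eqref{eq:lin}, and normality follows.
\end{proof}

\subsection{Theorem \ref{thm:sharp}: Failure at the boundary}\label{app:sharp}

\emph{Construction.} Let $D\sim\mathrm{Bernoulli}(1/3)$, let $\epsilon_2,\dots,\epsilon_p$ be independent signs, and put
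\[
X=(1,\sqrt3D\epsilon_2,\dots,\sqrt3D\epsilon_p)\T .
\]
This vector is bounded and sub-Gaussian, with $E(XX\T)=I$. In case (a), let $Y\sim\mathrm{Bernoulli}(1/2)$ be independent of $X$, and let
\[
P(Z=1\mid X,Y)=\tfrac12+w,\qquad w=\delta(2Y-1)(1-3D)/\sqrt2 .
\]
Then $E(w\mid X)=0$, so $Z$ is independent of $X$. Also $Ew^2=\delta^2$ and $\theta=4E(wY)=0$. In cases (b) and (c), let $Y=1$ if $D=1$ and $Y\sim\mathrm{Bernoulli}(1/4)$ otherwise, and let $Z$ be independent of $(X,Y)$.

In all cases Assumption \ref{as:data} holds and $E\{X(Y-1/2)\mid Z\}=0$. Lemma \ref{lem:rate}(a) gives Assumption \ref{as:rate} with $\gamma^*=0$ and $r=\sqrt{d/n}$. By \eqref{eq:var}, $\hat\sigma^2\to1/\{4\pi(1-\pi)\}$ in probability. We take $N_n=\sum_i\psi_{0,i}/(\sqrt n\hat\sigma)$, which is asymptotically standard normal.

\emph{Linearization.} Write $h(s)=1/2+s/4+\phi(s)$, where $|\phi(s)|\le\min(s^2,|s|)$. For $\gamma=\|\gamma\|u$, considering separately $|X_i\T u|\le2T$ and $|X_i\T u|>2T$ gives
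\[
|\phi(X_i\T\gamma)|\le2T\|\gamma\|^2|X_i\T u|+2\|\gamma\|(|X_i\T u|-T)_+ .
\]
By \eqref{eq:design}, these values have root mean square $O(r^2T)$, uniformly over sparse $\gamma$ with $\|\gamma\|\le Mr$.

Let $a$ be $q$ or $\one-q$ in case (a), and $Z$ or $\one-Z$ otherwise. Put $\bar a=Ea_i$. The fit $\gamma_{\hat S}(a)$ on the common selected set $\hat S$ has norm $O_P(r)$; in case (a) this uses Lemma \ref{lem:exp}. By Bernstein's inequality over a net, $n^{-1}\sum_ia_i(X_i\T u)^2=\bar a+O_P(r)$ uniformly over sparse unit $u$. The score equation therefore gives
\[
\gamma_{\hat S}(a)=\frac4{n\bar a}\sum_ia_iX_{i,\hat S}(Y_i-\tfrac12)+O_P(r^2T).
\]

Let $y_i=w_i$ and $\bar y=2\delta$ in case (a), and $y_i=Z_i-\pi$ and $\bar y=1$ otherwise. Given the covariates, the $y_i$ are independent, centered and bounded by $\bar y$. Hoeffding's inequality over a net gives $\sum_iy_iX_i\T u=O_P(\bar y\sqrt{nd})$ and $\sum_iy_i\phi(X_i\T\gamma)=O_P(\bar y\sqrt{nd}\,r^2T)$, uniformly over the same $u$ and $\gamma$. Hence
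\begin{multline}\label{eq:bias}
\sum_iy_i\big[h\{X_i\T\gamma_{\hat S}(a)\}-\tfrac12\big]\\
=\frac1{n\bar a}\sum_{j\in\hat S,\,j\ge2}\Big(\sum_iy_iX_{ij}\Big)\Big\{\sum_ia_iX_{ij}(Y_i-\tfrac12)\Big\}+O_P\{\bar y(1+drT)\}.
\end{multline}
Here the intercept contributes $O_P(\bar y)$, because both of its sums are centered. The remainder is $o_P(\sqrt n)$ in all cases. In (a) this holds because $\delta d=O(\sqrt n)$ and $rT\to0$. In (b) and (c) it holds because $d=O(\sqrt n\log n)$.

\emph{The effect of screening.} A sum of $N$ independent signs is at least $x\sqrt N$ with probability at least $ce^{-Cx^2}$, for $1\le x\le c\sqrt N$ and absolute constants $c,C$ \citep{ms}. Consider $p-1$ independent such sums, with $n/10\le N\le n$ and $p\ge n^2$. Taking $x^2=(\log p)/(4C)$ shows that, with probability tending to one, at least $cp^{3/4}\ge k$ of them reach $x\sqrt N$. Thus, for $k\ge2$,
\begin{equation}\label{eq:top}
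\text{the sum of their $k-1$ largest squares is at least $cnd$}
\end{equation}
with probability tending to one.

\emph{Case (a).} Put $U_j=\sum_iX_{ij}(Y_i-1/2)$. Given all $(D_i,Y_i)$, the $U_j$ with $j\ge2$ are $\sqrt3/2$ times independent sums of $\sum_iD_i$ signs. Also $\sum_iw_iX_{ij}=-2\sqrt2\,\delta U_j$. Lemma \ref{lem:exp} applies, and its $\Phi$ terms differ by $O_P(\delta k)=o_P(\sqrt n)$. Equation \eqref{eq:noise} holds with $\ell=0$. Averaging \eqref{eq:bias} over $a=q$ and $a=\one-q$, we obtain
\[
\hat\sigma b_n=-\frac4{\sqrt n}\sum_iw_i\{f_{\bar\gamma}(X_i)-\tfrac12\}+o_P(1)=\frac{8\sqrt2\,\delta}{n^{3/2}}\sum_{j\in\hat S,\,j\ge2}U_j^2+o_P(1).
\]
By \eqref{eq:top}, the leading term is at least $c\delta d/\sqrt n$ with probability tending to one.

\emph{Cases (b) and (c).} The score equations for the intercepts give the exact identity $\hat\theta=n^{-1}\sum_i\psi_{\hat\gamma,i}$. Put $R_{zj}=\sum_{i:Z_i=z}X_{ij}$. For $j\ge2$ we have $X_{ij}(Y_i-1/2)=X_{ij}/2$, so \eqref{eq:bias} yields
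\[
\hat\sigma b_n=-\frac1{2\pi(1-\pi)n^{3/2}}\sum_{j\in\hat S,\,j\ge2}Q_j+o_P(1),
\]
where
\[
Q_j=\{(1-\pi)R_{1j}-\pi R_{0j}\}\Big(\frac{1-\pi}{\pi}R_{1j}+\frac{\pi}{1-\pi}R_{0j}\Big).
\]

In case (b), $Q_j=(R_{1j}^2-R_{0j}^2)/2$, and screening keeps the largest $|R_{0j}|$. By \eqref{eq:top}, the selected $R_{0j}^2$ sum to at least $cnd$. Given the labels, the treated covariates are independent of $\hat S$, so the selected $R_{1j}^2$ sum to $O_P(nk)=o_P(nd)$. Hence $b_n\ge c\lambda$ with probability tending to one.

In case (c), condition on all $(D_i,Z_i)$. The variables $Q_j/n$ are then i.i.d.\ with bounded variance, and their mean converges in probability to $(1-\pi)^2-\pi^2=1-2\pi$. Thus $\hat\sigma b_n\to\lambda(2\pi-1)/\{2\pi(1-\pi)\}$ in probability, and dividing by $\hat\sigma$ gives the stated limit. \qed

\end{document}
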